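# The Price of Learned Advice in Greedy Online Scheduling with Submodular Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learned scheduler is often combined with a greedy algorithm, in the hope of gaining from good advice while keeping greedy's worst-case guarantee. We determine the asymptotic price of this combination when the system gain is monotone submodular and an untrusted adviser recommends a placement for each arriving task. Guarantees are in expectation against an oblivious adversary, and computation is unrestricted. Greedy is $\frac12$-competitive. Let $\eta(\gamma)$ be the least part of this ratio that must be given up in order to obtain a $\frac12+\gamma$ fraction of the adviser's gain. We prove that, as $\gamma\to0$,

$$\eta(\gamma)=\gamma^{(\frac12+o(1))\log_3(1/\gamma)}.$$

Thus no algorithm that keeps the ratio $\frac12$ can guarantee more than $\frac12$ with advice, even when the advice is optimal. Yet the necessary loss is smaller than every power of $\gamma$. For gains that are sums over servers, that is, for online submodular welfare, the price is $\gamma^{\Theta(\log(1/\gamma))}$, already for coverage valuations. Our algorithm stakes a small probability on the advice, certifies its winnings against every possible future, and reinvests them.

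**Index Terms**—task scheduling, greedy optimization, submodular welfare, learning-augmented algorithm, competitive ratio

## 1 Introduction

An online scheduler must place each task before it knows the later ones. A learned policy may do this well on familiar workloads and arbitrarily badly on others. The greedy rule, which takes the placement of largest marginal gain, learns nothing but has a worst-case guarantee.

Yang and Shen [1] combine the two. A learned module orders each batch of tasks, and greedy then allocates them. Their aim is that learning should close part of the gap to the optimum while greedy's guarantee stays intact. They support the first half of this aim experimentally. This raises a question about all such combinations: *can learning provably improve on greedy without weakening its guarantee, and if not, what is the price?*

We answer this question for monotone submodular gains, the classical setting of the greedy analysis [2], [3]. We let the learned module recommend placements directly, and we allow any method of using its recommendations. The launching costs and hard capacities of [1] lie outside this setting, and we do not use the competitive bound stated there.

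Our contributions are the following. All concern randomized algorithms against an oblivious adversary.

- We show that an algorithm that keeps the ratio $\frac12$ gains nothing in the worst case from perfect advice. This holds even for coverage valuations on separate servers.
- For all sufficiently small $\gamma$, we give an algorithm that obtains $\frac12+\gamma$ of the adviser's gain and loses only $\gamma^{(\frac12+o(1))\log_3(1/\gamma)}$ in competitive ratio.
- We prove that this loss is optimal for general submodular gains, including the constant in the exponent. For submodular welfare it is optimal up to a constant factor in the exponent.

Section 2 reviews earlier work. Section 3 states the problem and proves the lower bounds. Sections 4 and 5 give the framework and the algorithm, Section 6 analyzes it, and Section 7 concludes.

## 2 Related Work

Earlier work falls into two groups, according to whether advice is used.

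Without advice, greedy is $\frac12$-competitive for monotone submodular gains [2], [3]. Kapralov, Post and Vondrák [4] show that no polynomial-time algorithm does better unless NP = RP. Better ratios are known for random arrival order [5] and for fractional matching in few batches [6]. Dütting et al. [7] use randomization and overprovisioning to protect a submodular solution against unknown future additions. Our hard instances adapt the deactivation idea of [4], applying it to points of a universe instead of agents. Our use of several copies of a random solution is in the spirit of [7].

With advice, performance is measured by consistency and robustness [8], [9]. Tradeoffs are known for ad allocation [8], [10]. Jin and Ma [11] determine the tradeoff for two-stage matching. Choo, Jin and Shin [12] and Lindermayr, Megow and Paul [13] give improved, but not tight, tradeoffs for online fractional matching. As in [11], [12], our lower bounds compare inputs that share a prefix. In prediction with experts, Even-Dar et al. [14] and Kapralov and Panigrahy [15] compete with a good expert at a tiny loss against a default strategy. Reinvesting winnings is an idea from that literature. There a reward is final once received, whereas here later tasks can make an apparent advantage worthless.

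In summary, the allocation tradeoffs above concern matching-type objectives. We know of no earlier determination of the price of advice for general submodular gains.

## 3 System Model and Problem Formulation

### 3.1 System Model

Tasks $1,\dots,n$ arrive in batches of arbitrary sizes, possibly one at a time. Task $i$ has a finite set $P_i$ of *placements* and a recommended placement $a_i\in P_i$. The sets $P_i$ are disjoint.

The gain is a monotone submodular function $f$ on $\bigcup_iP_i$ with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

The scheduler can evaluate $f$ on sets of placements of the tasks that have arrived. It irrevocably selects at most one placement per task before the next batch arrives. The instance, including the advice, does not depend on the outcomes of the scheduler's random choices.

An instance is *separable* if placements are task–server pairs and $f$ is a sum of monotone submodular valuations, one per server. This is online submodular welfare. In a *coverage* valuation, each task covers a subset of the server's finite weighted universe, and the value is the measure covered.

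### 3.2 Problem Formulation

Let $A=\{a_1,\dots,a_n\}$. Let $OPT$ be the offline optimum and $ALG$ the algorithm's expected gain. An algorithm is *$r$-robust* if $ALG\ge r\cdot OPT$ on every instance. It is *$c$-consistent* if $ALG\ge c\,f(A)$ on every instance.

Let $\eta(\gamma)$ be the infimum of those $\eta\ge0$ for which some algorithm is both $(\frac12-\eta)$-robust and $(\frac12+\gamma)$-consistent. Define $\eta_{\rm sep}(\gamma)\le\eta(\gamma)$ in the same way for separable instances.

**Theorem 1.** *Let $L=\ln(1/\gamma)$. As $\gamma\to0$,*

$$\ln\frac1{\eta(\gamma)}=\frac{L^2}{2\ln3}\pm O(L\ln L),\qquad \ln\frac1{\eta_{\rm sep}(\gamma)}=\Theta(L^2).$$

*Both statements remain true if consistency is required only when the advice is optimal. The second remains true for coverage valuations.*

The theorem follows from Theorems 3, 4 and 9.

### 3.3 Problem Hardness

Both constructions use independent coins that show 1 with probability $p$, and we put $q=1-p$. In this subsection, $o(1)$ denotes a term that is made arbitrarily small by taking $p$ small, then $T$ and $N$ large, and then $M$ large. All other parameters stay fixed.

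#### 3.3.1 General gains

The following lemma lets one placement stand in for another.

**Lemma 2.** *Let $g$ be monotone submodular. Let $(o_t,a_t)$ be disjoint pairs such that $g(o_t\mid S)\ge g(a_t\mid S)$ whenever $S$ contains neither member. Obtain $\phi(S)$ from $S$ by replacing $a_t$ with $o_t$ whenever $a_t\in S$ and $o_t\notin S$. Then $g\circ\phi$ is monotone submodular.*

*Proof:* The map $\phi$ preserves inclusion. Adding the first member of a pair to $S$ adds $o_t$ to $\phi(S)$, and adding the second adds $a_t$.

Take $S\subseteq S'$ and $e\notin S'$. If adding $e$ adds the same element to both images, the submodular inequality follows from that for $g$. Otherwise $e$ belongs to a pair that $S$ misses and $S'$ meets, and

$$g(o_t\mid\phi(S))\ge g(a_t\mid\phi(S))\ge g(a_t\mid\phi(S')).\qquad\square$$

We call this operation *merging* the pairs.

**Theorem 3.** *Suppose an algorithm is $(\frac12-\eta)$-robust, with $\eta\ge0$, and obtains $(\frac12+\gamma)OPT$ whenever the advice is optimal. Then for every integer $J\ge1$,*

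$$\gamma\le(3J+1)3^{-J}+24\eta\,3^{J(J-1)/2}.\tag{1}$$

*Consequently $\ln(1/\eta)\le L^2/(2\ln3)+O(L\ln L)$.*

*Proof:* **Construction.** There are $N\ge J$ phases of $T$ tasks each. Task $t$ has the advised placement $a_t$ and $M$ anonymous placements. A uniformly random anonymous placement is secretly named $o_t$.

A random point carries one coin for each placement. It is initially alive, and a living point is awake at the start of each phase. If the point is awake at task $t$, then:

- it is covered by each placement of $t$ whose coin is 1;
- it dies if the coin of $o_t$ is 1;
- if it does not die and the coin of $a_t$ is 1, it sleeps for the rest of the phase.

Let $g(S)$ be the probability that $S$ covers the point.

Call each task of phase $j$ *void* independently with probability $\delta_j=\min\{1,3^{j-J}\}$. For $0\le\sigma<J$, define the gain of instance $I_\sigma$ as follows. Given the void tasks, ignore their advised placements, and merge $(o_t,a_t)$ for the nonvoid tasks of phases $1,\dots,\sigma$. Then average over the choice of void tasks.

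Instance $I_*$ has only $J$ phases, all merged in this way, followed by one last task. Its only placement covers the point if the point is still alive or died at a void task.

Lemma 2 applies. For a nonvoid task $t$, the placements $o_t$ and $a_t$ have equal marginals with respect to any set of other placements of tasks up to $t$. Moreover, no later placement covers a point covered by $o_t$. Hence all these gains are monotone submodular.

In $I_\sigma$ the placements $o_t$ cover every point that dies. A living point dies in a phase with probability $(1-q^{2T})/(2-p)$, so $OPT\ge1-o(1)$. In $I_*$ the advice has gain 1 and is optimal.

**What the algorithm sees.** Let $S$ be a set of placements of tasks before $t$, where $t$ is in phase $j$. Let $m_t(S)$ be the probability that the point is awake at $t$ and not covered by $S$, after voiding and merging. Adding $k$ anonymous placements of $t$ and $\iota\in\{0,1\}$ advised placements raises the gain by

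$$m_t(S)\big(1-q^k(1-(1-\delta_j)p)^\iota\big).$$

This does not depend on which placement is $o_t$. So the algorithm selects some $o_t$ with probability at most $NT/M=o(1)$. We disregard this event, as all quantities below are bounded. By monotonicity we may also assume that the algorithm places every task.

Nor does $m_t(S)$ depend on whether phase $j$ is merged. Indeed, a point awake at $t$ has coin 0 for both members of every earlier pair of that phase. Hence $I_{j-1}$ and $I_*$ look identical through phase $j$.

**Robustness.** Write $m_t$ for $m_t(S)$ at the algorithm's current selection $S$. Since the point dies at most once, $\sum_tpm_t\le1$. The outcomes at task $t$ are as follows.

| Selection | Probability of first being covered | Probability of dying uncovered |
|---|---|---|
| anonymous | $pm_t$ | $pqm_t$ |
| advised, unmerged phase | $(1-\delta_j)pm_t$ | at least $pqm_t$ |
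| advised, merged phase | $(1-\delta_j)pm_t$ | $\delta_jpm_t$ |

Let $y_j$ be the sum of $pm_t$ over the tasks of phase $j$ at which the advice is followed, and let $Y_j=y_1+\dots+y_j$.

Summed over all tasks, the two probabilities in the table total at most 1. Twice the gain is therefore at most 1 plus their difference. In $I_{j-1}$ this is at most $1+p+Y_{j-1}-\delta_jy_j$. Robustness gives

$$\delta_j\,\mathbb E y_j\le2\eta+\mathbb EY_{j-1}+o(1).$$

By the identity of prefixes, these inequalities hold in $I_*$ for all $j\le J$. Hence

$$\mathbb EY_J\le2\eta\prod_{i=0}^{J-1}(1+3^i)+o(1)\le8\eta\,3^{J(J-1)/2}+o(1).\tag{2}$$

**Consistency.** In $I_*$, let $u_j$ be the probability that the point is alive and uncovered after phase $j$. Let $s_j$ be the sum of $pm_t$ over phase $j$.

Within the phase, $m_t$ starts at $u_{j-1}$ and is multiplied by $q^2$ or $q^3$ at each task. Thus $u_{j-1}/3-o(1)\le s_j\le u_{j-1}$. By the table,

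$$u_j=u_{j-1}-(2-p)(s_j-y_j)-y_j\le u_{j-1}/3+y_j+o(1).$$

It follows that $u_j\le3^{-j}+Y_J+o(1)$.

The gain before the last task is at most $(1+p+Y_J)/2$. The last task adds at most $u_J+\sum_j\delta_js_j$. Since $\sum_{j\le J}\delta_j\le\frac32$, the total is at most

$$\tfrac12+(3J+1)3^{-J}+3Y_J+o(1).$$

Together with (2), this proves (1).

Finally, take the least $J$ with $(3J+1)3^{-J}\le\gamma/2$. Then $J=(L+O(\ln L))/\ln3$ and $\eta\ge\frac{\gamma}{48}3^{-J(J-1)/2}$. □

#### 3.3.2 Separable gains

**Theorem 4.** *Let $0<\gamma\le\frac14$, and put*

$$J=\lceil\log_2(1/\gamma)\rceil,\qquad\alpha=\frac{\gamma}{4J},\qquad Q=\lceil4J/\alpha^{J+1}\rceil.$$

*Suppose that, on separable coverage instances, an algorithm is $(\frac12-\eta)$-robust and obtains $(\frac12+\gamma)OPT$ whenever the advice is optimal. Then $\eta>Q^{-3}=e^{-O(L^2)}$.*

*Proof:* Suppose not. We may then take $\eta=Q^{-3}$.

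**Sweeps.** A *sweep* on $M$ servers with universes of equal measure consists of $T$ rounds of $M$ tasks. Every point has a coin for each task and starts the sweep awake. On each of these servers, a task covers the awake points whose coin is 1. Each round has a hidden uniformly random perfect matching between its tasks and the servers. After the round, the points of a server covered by its matched task sleep for the rest of the sweep.

Following the matchings covers a $1-q^T$ fraction of every universe. However, the valuations revealed through a round do not depend on that round's matching. So the algorithm puts at most one task per round on its matched server, in expectation. All our universes have measure $O(1/M)$, and the number of rounds does not depend on $M$. These placements therefore contribute $o(1)$, and we discard them.

Suppose a server receives $n_\tau$ unmatched tasks in the first $\tau$ rounds. A point escapes them with probability $\mathbb E_\tau q^{n_\tau}$, where $\tau$ is geometric with parameter $p$, truncated at $T$. This expression is convex in the counts. At $n_\tau=\tau$ it is at least $q/(1+q)=\frac12-o(1)$.

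**Construction.** There are $M$ *main* servers, each with a universe of measure $1/M$. Each of the phases $1,\dots,J$ is a fresh sweep on them.

Every task of round $t$ also has $Q$ *private* servers of its own, numbered $1,\dots,Q$. Each has a universe of measure $Q\pi_t/M$, of which the task covers a $1/Q$ fraction. The advice is private server 1.

We define $\pi_t$ inductively. Let $z_t$ be the expected fraction of the tasks of round $t$ that the algorithm does not put on main servers. Put $u_0=1$. In phase $j$, start with $m_t=u_{j-1}$ and set

$$m_{t+1}=m_tq^{2-z_t},\qquad\pi_t=(1-\lambda_j)pm_t,\qquad\lambda_j=\alpha^{J+1-j}.$$

At the end of the phase set $u_j=u_{j-1}-\sum_tm_t(1-q^{1-z_t})$, summing over its rounds. These numbers depend only on expectations, so the adversary is oblivious.

The number $u_j$ is the escape probability through $j$ sweeps, evaluated at the mean counts. By Jensen's inequality, the expected gain on the main servers after phase $j$ is at most $1-u_j+o(1)$.

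Let $s_j=\sum_tpm_t\le1$ and $y_j=\sum_tpm_tz_t$, summing over phase $j$. For $0\le c\le2$ we have $1-q^c=cp+O(p^2)$. The definition of $u_j$ and the telescoping of $m_t$ then give

$$u_{j-1}-u_j=s_j-y_j+o(1),\qquad u_{j-1}=2s_j-y_j+o(1).$$

Hence

$$u_j=s_j+o(1),\qquad s_j\ge2^{-j}-o(1),\qquad1-2u_j=\sum_{i<j}s_i-\sum_{i\le j}y_i+o(1).\tag{3}$$

**Robustness.** Stop after phase $j$ and draw $w\in\{1,\dots,Q\}$ uniformly. For every round $t$ so far and every $w'\ne w$, run a sweep on the $M$ private servers numbered $w'$ of round $t$. The advice in these sweeps is arbitrary. The swept universes have total measure $\Gamma=Q(Q-1)\sum_t\pi_t$.

Offline, one can use private server $w$ before phase $j$ and follow the hidden matchings from then on. Thus $OPT\ge\Omega-o(1)$, where

$$\Omega=\sum_{i<j}(1-\lambda_i)s_i+1+\Gamma\le JQ^2.$$

Suppose an expected fraction $c$ of the tasks of round $t$ went to their private servers numbered $w'$. If $w'=w$, these servers gain $c\pi_t$. Otherwise, by Jensen's inequality, their expected uncovered fraction is at least

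$$\tfrac12(1-1/Q)^c-o(1)\ge\tfrac12\Big(1-\frac c{Q-1}\Big)-o(1).$$

Averaging over $w$ gives

$$ALG\le1-u_j+\frac\Gamma2+\Big(\frac12+\frac1Q\Big)\sum_{i\le j}(1-\lambda_i)y_i+o(1).$$

By robustness and (3),

$$-2\eta JQ^2-o(1)\le2ALG-\Omega\le\sum_{i<j}\lambda_is_i-\lambda_jy_j+\frac{2J}Q+o(1).$$

Since $\sum_{i<j}\lambda_i\le2\alpha\lambda_j$ and $4J/Q\le\alpha\lambda_j$, we obtain $y_j\le3\alpha+o(1)$.

**Consistency.** Now let all $J$ phases run. Then release $M$ tasks, each covering the whole universe of a different main server, to which it is advised.

The advice gains $1+\sum_t\pi_t$, which is optimal. By (3) this is at least $2-\alpha-\gamma-o(1)$. The algorithm gains at most $1+\sum_jy_j\le1+\frac34\gamma+o(1)$. But $(\frac12+\gamma)(2-\alpha-\gamma)>1+\gamma$, a contradiction. □

## 4 Framework of Two-Stage Scheduling

Our scheduler treats the tasks of a batch in any order and handles each in two stages.

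The *planning* stage extends the distribution of a random set $H$ of placements. The sets $H\cap P_i$ are independent, and each has expected size at most 1. They are never sampled, since planning uses only expectations.

The *rounding* stage selects $e\in P_i$ with probability $\Pr[e\in H]$, independently for each task.

For random sets, write $F(X)=\mathbb Ef(X)$ and $F(X\mid Y)=F(X\cup Y)-F(Y)$. Monotonicity and submodularity hold pointwise, so they hold for $F$ under any dependence.

**Lemma 5.** *Rounding has expected gain at least $F(H)$.*

*Proof:* Replace the sets $H\cap P_i$ by the rounded selections one at a time. Fix the set $S$ contributed by the other tasks. By submodularity,

$$\mathbb Ef(H\cap P_i\mid S)\le\sum_{e\in P_i}\Pr[e\in H]\,f(e\mid S).$$

The right side is the expected marginal gain of the rounded selection. □

We also use the standard thinning inequality [17]. If $\varphi$ is submodular and $\tilde X$ keeps each element of $X$ independently with probability $x$, then

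$$\mathbb E\varphi(\tilde X)\ge(1-x)\varphi(\emptyset)+x\varphi(X).\tag{4}$$

Planning proceeds in *trials*. A trial gives probability $x$, its *stake*, to the advice and probability $1-x$ to a modified greedy rule. The stake is proportional to a *budget* $\beta$, which bounds what the trial can lose. A trial that certifies a profit adds it to the budget.

## 5 Algorithm Description

### 5.1 Parameters and Epochs

Let $\gamma$ be sufficiently small and let $L=\ln(1/\gamma)$. Put $\varepsilon=1/L$ and $\delta=\gamma L^2$. Let $K$ be the least power of two with $K\ge4/\delta$, and let $\mathcal K=\{1,2,4,\dots,K\}$. Define

$$\Delta=3\delta|\mathcal K|,\qquad\rho=\frac\Delta\varepsilon,\qquad\lambda=\frac1{\frac13-3\varepsilon},\qquad\beta_0=\exp\Big(-\frac{\ln^2(768\lambda\rho)}{2\ln\lambda}\Big).$$

Then $\rho=\Theta(\gamma L^4)$ and $\ln\lambda=\ln3+O(1/L)$. Hence

$$\ln(1/\beta_0)=\frac{L^2}{2\ln3}-O(L\ln L).\tag{5}$$

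The scale of the instance is unknown, so we divide time into epochs. Let $Z_i$ be the larger of $f(\{a_1,\dots,a_i\})$ and the greatest value of a single placement of tasks $1,\dots,i$. Tasks with $Z_i=0$ are worthless and are ignored.

Toss one fair coin $\xi\in\{0,1\}$ at the start. Let $U_i$ be the least number of the form $4^\xi16^j$, with $j\in\mathbb Z$, that is at least $Z_i$. An *epoch* is a maximal run of tasks with the same $U_i=U$. Since $Z_n\le OPT$,

$$\sum_{\text{epochs}}U\le18\,OPT.\tag{6}$$

Within an epoch we measure gains in units of $U$. Every placement then has value at most 1.

### 5.2 Task Allocation

Each task is planned in $K$ *steps*. A trial $W$ is an interval of steps within one epoch, and it may begin or end inside a task. Let $H_0$ be the part of $H$ planned before the trial, and put $G(X)=F(X\mid H_0)$.

The trial builds the following random sets, using fresh randomness.

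- **Greedy copies.** Each step chooses a placement $e$ and adds it to at most one of the sets $B^1,\dots,B^K$. Each set receives it with probability $(1-x)/K$, and different steps are independent. Write $B=B^1$ and $B^{(k)}=B^1\cup\dots\cup B^k$.
- **Advice.** If $n_i$ steps of task $i$ have occurred in the trial, then $A_W$ contains $a_i$ with probability $n_i/K$. These events are independent of each other and of the greedy copies.
- **Followed advice.** The set $\tilde A$ keeps each element of $A_W$ independently with probability $x$.

The trial contributes $B\cup\tilde A$ to $H$. The other sets serve only as measurements. The algorithm tracks

$$b=G(B),\qquad d=G(A_W\mid B),\qquad u=b-(1-x)d,\qquad C_k=G(A_W\cup B^{(k)}).$$

An index $k\in\mathcal K$ is *open* while $C_k\le k\delta$.

**Algorithm 1** Planning in One Epoch

1. Set $\beta=\beta_0$. Start a trial with stake $x=\min\{\frac12,\beta/(6\Delta)\}$.
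2. For each step of each task $i$:
   - (a) Choose $e\in P_i$ to maximize
   $$(1-x)\,G(e\mid B)+x\sum_{k\text{ open}}G(e\mid A_W\cup B^{(k)}),$$
   and update the distributions.
   - (b) If $x>0$ and some open $k$ satisfies $C_k\le b+(2-\varepsilon)d-\Delta$, the trial is *won*. Add $\varepsilon xd$ to $\beta$, and start a new trial with stake $\min\{\frac12,\beta/(6\Delta)\}$.
   - (c) Otherwise, if $x>0$ and $u>\Delta$, the trial is *lost*. Start a trial with stake 0, which lasts for the rest of the epoch.

The end of the epoch ends the current trial, and empty trials are ignored.

Given $\xi$, all planning decisions are deterministic. Each step adds at most $1/K$ to the expected size of $H\cap P_i$, so Lemma 5 applies. In one step, $b$ and $d$ each change by at most $1/K$, and no $C_k$ decreases.

## 6 Algorithm Analysis

### 6.1 Competitive Ratio Analysis

#### 6.1.1 Basic idea

Fix $\xi$ and a comparison schedule $O=\{o_1,\dots,o_n\}$. Release each $o_i$ at a uniformly random step of task $i$, independently of everything else. Let $O_W$ be the part released during $W$, and let $O_{>t}$ be the part released after step $t$. With $H_t$ the plan after step $t$, define

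$$\Psi_t=F(H_t)+F(H_t\cup O_{>t}).$$

This is the potential behind the classical greedy analysis [2], [3]. It starts at $f(O)$ and ends at $2F(H)$.

A won trial raises $\Psi$ for *every* $O$, whatever tasks come later. Its profit can therefore be staked again.

If the algorithm obtains only about half of $f(A)$, we show that each trial is won before much more than two thirds of the remaining gain has been collected. There are then at least about $\log_3(1/\gamma)$ wins. Each multiplies the budget by roughly its gain divided by $\gamma$, and the resulting profit yields a contradiction.

#### 6.1.2 Proof

Consider a trial $W$ ending at step $t$, and evaluate all quantities at its end. Let $g=G(B\cup\tilde A)$ be its gain, and put $h(X)=G(X\mid O_{>t})$. The increase of $\Psi$ over the trial is

$$D=g+h(B\cup\tilde A)-h(O_W).\tag{7}$$

**Lemma 6.** *Every trial satisfies*

$$(1-x)G(O_W\mid B)+x\sum_{k\text{ open}}G(O_W\mid A_W\cup B^{(k)})\le b+x\Delta.\tag{8}$$

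*Proof:* At each step, the chosen placement $e$ scores at least as much as $o_i$ in line 2(a). Divide by $K$ and sum over the steps.

Consider first the terms for $o_i$. A step releases $o_i$ with probability $1/K$, independently of the conditioning sets. An index that is open at the end was open throughout. By submodularity, these terms sum to at least the left side of (8).

For the chosen placements, the terms $(1-x)G(e\mid B)/K$ sum to $b$. Now fix $k$. A step raises $C_k$ by at least $k(1-x)G(e\mid A_W\cup B^{(k)})/K$. Take the steps that begin with $k$ open, and omit the last of them. Over these steps the terms $G(e\mid A_W\cup B^{(k)})/K$ sum to at most $\delta/(1-x)\le2\delta$. The omitted step adds at most $1/K\le\delta$. Summing over $k$ gives at most $\Delta$. □

**Lemma 7.** *The following hold for every trial.*

1. *If it is won, then $D\ge\varepsilon xd$ for every $O$.*
2. *If it is not won, then $D\ge-6x\Delta$ for every $O$.*
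3. *If $O=A$, then $D\ge g-d+h(B\mid O_W)$ and $g-d\ge u\ge-x\Delta$.*

*Proof:* By (4),

$$g\ge b+xd,\qquad h(B\cup\tilde A)\ge(1-x)h(B)+xh(A_W\cup B).$$

Also $h(X)-h(O_W)\ge-G(O_W\mid X)$ for every $X$. Substituting in (7),

$$D\ge b+xd-(1-x)G(O_W\mid B)-xG(O_W\mid A_W\cup B).\tag{9}$$

For part 1, let $k$ be the winning index. Since $G(A_W\cup B)=b+d$, monotonicity gives

$$G(O_W\mid A_W\cup B)\le C_k-b-d+G(O_W\mid A_W\cup B^{(k)}).$$

Now (8) and (9) give $D\ge x(b+2d-C_k-\Delta)\ge\varepsilon xd$.

For part 2, we have $G(O_W\mid A_W\cup B)\le G(O_W\mid B)\le(b+x\Delta)/(1-x)$ by (8). So (9) gives

$$D\ge-\frac{x(u+\Delta)}{1-x}.$$

This settles the case $x=0$. If $x>0$, then $u\le\Delta$ held before the last step. Thus $u\le\Delta+2/K\le2\Delta$, and $x\le\frac12$ gives the claim.

For part 3, the sets $O_W$ and $A_W$ have the same distribution. Each is independent of $H_0$ and the greedy copies. Hence $G(O_W\mid B)=d$. By (7),

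$$D\ge g+h(B)-h(O_W)=g+h(B\mid O_W)-h(O_W\mid B)\ge g-d+h(B\mid O_W).$$

Finally, $g\ge b+xd$ gives $g-d\ge u$, and (8) gives $u\ge-x\Delta$. □

**Lemma 8.** *For either value of $\xi$, $F(H)\ge(\frac12-9\beta_0)OPT$.*

*Proof:* Let $O$ be optimal, and consider an epoch with final budget $\beta$. Its won trials raise $\Psi$ by at least $\beta-\beta_0$. At most one trial with positive stake is not won, and it lowers $\Psi$ by at most $6x\Delta\le\beta$. A trial with stake 0 does not lower $\Psi$.

In the original units, the epoch therefore lowers $\Psi$ by at most $\beta_0U$. By (6), $2F(H)\ge(1-18\beta_0)OPT$. □

**Theorem 9.** *For all sufficiently small $\gamma$, the algorithm is $(\frac12+\gamma)$-consistent and $(\frac12-9\beta_0)$-robust, where $\beta_0$ satisfies (5).*

*Proof:* Robustness follows from Lemmas 5 and 8. For small $\gamma$ we have $9\beta_0\le\gamma$. If $f(A)\le\frac34Z_n$, robustness already implies consistency, so assume $f(A)>\frac34Z_n$.

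For one value of $\xi$, the last epoch has $U<4Z_n$. Fix that value and scale the gains so that $U=1$. Then $\frac3{16}<f(A)\le1$, and the advice before the last epoch has value at most $\frac1{16}$.

Let $V=F(H)$. It suffices to prove $2V\ge f(A)+6\gamma$. This value of $\xi$ then yields at least $(\frac12+3\gamma)f(A)$, while the other yields at least $(\frac12-\gamma)f(A)$ by Lemma 8.

Suppose instead that $2V<f(A)+6\gamma$, and take $O=A$.

**Step 1: the budget stays small and no trial is lost.** By the proof of Lemma 8, earlier epochs lower $\Psi$ by at most $\gamma$ in total. So the increments $D$ of the last epoch sum to less than $7\gamma$.

Let $\beta$ be the final budget of that epoch. By Lemma 7, won trials contribute at least $\beta-\beta_0$. At most one increment is negative, and by part 3 it is at least $-x\Delta\ge-\beta/6$. Hence

$$\beta\le10\gamma.\tag{10}$$

Every trial of the epoch thus has $x\Delta\le2\gamma$, $x\le\varepsilon$ and $D\le9\gamma$. Also, $\Psi\le2V+2\gamma$ at the start of every trial. Part 3 of Lemma 7 gives

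$$-2\gamma\le u\le g-d\le9\gamma,\qquad h(B\mid O_W)\le11\gamma.\tag{11}$$

Since $\Delta>9\gamma$, no trial is lost.

**Step 2: the remaining gain starts large.** For a trial, let $R=V-F(H_0)\le1$ be the gain remaining at its start. At the first trial of the epoch,

$$F(H_0)+f(A)-\tfrac1{16}\le\Psi\le f(A)+8\gamma.$$

Since $V\ge(\frac12-\gamma)\frac3{16}$, this trial has $R\ge\frac1{64}$.

**Step 3: a trial with $R\ge\rho$ is won and leaves at least $R/\lambda$.** At its start, $\Psi=2F(H_0)+G(O_W\cup O_{>t})$. Hence $G(O_W\cup O_{>t})\le2R+2\gamma$.

The greedy copies have the same distribution and are independent of $H_0$ and of the release steps. By submodularity and (11),

$$C_k=G(O_W\cup B^{(k)})\le G(O_W\cup O_{>t})+k\,h(B\mid O_W)\le2R+13k\gamma.$$

Choose $k\in\mathcal K$ with $4R/\delta\le k\le8R/\delta$. Then

$$C_k\le(2+104/L^2)R\le(2+\varepsilon)R\le k\delta,$$

so $k$ is open throughout the trial.

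The winning inequality failed just before the last step. This includes the case of an empty trial, where $C_k=b=d=0$. As $3/K\le\Delta$, at the end of the trial we have

$$(2+\varepsilon)R\ge C_k\ge b+(2-\varepsilon)d-2\Delta.$$

By (11), $b\ge(1-\varepsilon)d-2\gamma$. Thus $(3-2\varepsilon)d\le(2+\varepsilon)R+2\Delta+2\gamma$. Using $\Delta\le\varepsilon R$, we obtain

$$g\le d+9\gamma\le(\tfrac23+\varepsilon)R+2\Delta\le(\tfrac23+3\varepsilon)R.$$

The gain remaining after the trial is therefore $R'=R-g\ge R/\lambda>0$. So the trial is not the last one. Since it is not lost, it is won.

**Step 4: the budget grows.** Consider a trial as in Step 3. Since $C_k\ge b+d$ for every $k$, winning implies $d\ge\Delta$. Hence $g\le2d$. The stake is below $\frac12$, so the trial multiplies the budget by

$$1+\frac{\varepsilon d}{6\Delta}\ge1+\frac g{12\rho}.$$

Put

$$z=\ln\frac R{12\lambda\rho},\qquad z'=\ln\frac{R'}{12\lambda\rho},\qquad w=\frac{z-z'}{\ln\lambda}\in[0,1].$$

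Then $g\ge R'\ln(R/R')\ge wR/\lambda$. Every trial with $z>0$ has $R\ge\rho$, so the above applies to it. By concavity, it raises the logarithm of the budget by at least

$$\ln(1+we^z)\ge wz\ge\frac{z^2-\max\{z',0\}^2}{2\ln\lambda}.$$

By Step 2, the first trial has $z\ge\ln\frac1{768\lambda\rho}>0$. The remaining gain eventually reaches 0, so the sum over the trials with $z>0$ telescopes to give

$$\ln\frac\beta{\beta_0}\ge\frac{\ln^2(768\lambda\rho)}{2\ln\lambda}=\ln\frac1{\beta_0}.$$

Thus $\beta\ge1$, contradicting (10). □

Theorem 9 and (5) give the upper bounds on $\eta$ and $\eta_{\rm sep}$. Theorems 3 and 4 give the lower bounds. This proves Theorem 1.

#### 6.1.3 Comparison with state-of-the-art algorithms

The standard combination follows the advice throughout with probability $2\gamma$ and otherwise runs greedy. It gives $\eta(\gamma)\le\gamma$.

Deterministic algorithms cannot improve on this. Offer an advised placement worth $v$ and an independent placement worth 1. Then release a task that duplicates whichever was selected. If $1/(1+v)<\frac12+\gamma$, consistency forces the advised placement, and the competitive ratio is at most $v/(1+v)$. This bound can be made arbitrarily close to $\frac12-\gamma$.

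For matching, the baseline ratios are higher, so the results are not directly comparable. The tight two-stage curve $\sqrt{1-r}+\sqrt{1-c}=1$ of [11] and the online guarantee $c=1+r+\ln(1-r)$ of [13] both give up robustness at a linear rate near the most robust point. For submodular gains, Theorem 1 shows that the optimal rate is smaller than every polynomial, and it identifies that rate.

### 6.2 Time Complexity Analysis

The *multilinear extension* of $f$ is its expected value on a random set whose elements are included independently [16].

**Theorem 10.** *Planning task $i$ takes $O(|P_i|/\gamma)$ evaluations of the multilinear extension of $f$.*

*Proof:* In each random set that the algorithm evaluates, different placements depend on disjoint collections of independent variables. There are $K$ steps with $O(|P_i||\mathcal K|)$ evaluations each, and $K|\mathcal K|=O(1/\gamma)$. □

The analysis treats these evaluations as exact. The lower bounds use no computational assumption.

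## 7 Conclusion

We studied what it costs to improve on greedy with untrusted advice, for monotone submodular gains and an oblivious adversary. The cost is never zero. For an improvement $\gamma\to0$ it is $\gamma^{(\frac12+o(1))\log_3(1/\gamma)}$ in general, and $\gamma^{\Theta(\log(1/\gamma))}$ for submodular welfare. These results are asymptotic, and we have not tuned the algorithm for moderate $\gamma$.

Three questions remain open: the constant in the exponent for submodular welfare, the full tradeoff away from $\frac12$, and the price of advice that forecasts future tasks instead of recommending placements.
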